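# When Is One Shot Enough? Learning Well-Separated Log-Concave Classes from Unlabeled Data in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Few-shot methods rely on unlabeled data to repair a classifier trained on very few examples. The known efficient guarantees require special class shapes, a suitable metric, or a good initial classifier. We remove these requirements for well-separated log-concave classes. Fix the number $c$ of classes and their proportions. Let the classes have arbitrary unknown log-concave densities on $\mathbb R^d$, with unrelated covariances. Suppose that some linear classifier separates them by $\mathrm{polylog}(d)$ within-class standard deviations, measured along its own score differences. We give a polynomial-time algorithm that takes **one** labeled instance per class and $d^c\,\mathrm{polylog}(d)$ unlabeled instances, and labels **all** of them correctly with probability tending to one. The exponent $c$ matches the low-degree lower bound for Gaussian classes with suitable proportions. If the one-hot labels are affine in the features up to root-mean-square error $1/\mathrm{polylog}(d)$, then $d^2\,\mathrm{polylog}(d)$ unlabeled instances suffice for every fixed $c$. Finally, if the whitened classes have a bounded Poincaré constant and any fixed positive hard margin, one shot gives any fixed error in polynomial time.

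## 1 Introduction

A single labeled example can name a class, but it says almost nothing about the shape of that class. In a high-dimensional feature space, the classes may be sharply separated along a few directions and vary widely along all the others. A few-shot learner has to find the good directions in its unlabeled data.

Instance Credibility Inference (ICI) of Wang, Zhang, Yao and Fu [1] approaches this task by pseudo-labeling. It reduces the dimension, regresses the pseudo-labels on the reduced features, and keeps the instances that fit. Its authors ask when all correct pseudo-labels can be identified. They give three sufficient conditions, which involve the unknown set of mistakes and hold together in 43 of their 2000 episodes. They leave the influence of the initial classifier open. Their theorem also takes the reduced features as given, although their one-shot accuracy falls from 72.4% to 67.1% without the reduction.

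These points lead to a basic question. *If a linear classifier separates the classes well, can an efficient learner classify them from one shot and unlabeled data, knowing neither their shapes nor the right metric?*

We answer it positively for all log-concave classes, under a polylogarithmic margin. The idea is already visible for two classes that lie near the values $\pm1$ of an unknown affine function $s$. The cubic $3s-s^3$ takes different values on the two classes, and its gradient nearly vanishes on both. Conversely, after the pool is whitened, a Poincaré inequality forces every function with a small gradient to be nearly constant on each class. Such *flat* polynomials can be found by linear algebra.

A direct search among cubics would use about $d^3$ instances. We reach $d^2$ by never estimating the flat polynomial itself. We estimate only its projection onto polynomials of degree two lower.

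**Contributions.** Throughout, $c$ and the class proportions are fixed.

(i) We prove exact one-shot recovery in polynomial time for arbitrary log-concave classes with a polylogarithmic linear margin, using $d^c\,\mathrm{polylog}(d)$ unlabeled instances. No initial classifier is needed. The exponent matches the low-degree barrier for Gaussian classes with suitable proportions.

(ii) For log-concave classes that follow the linear model behind ICI with residual $1/\mathrm{polylog}(d)$, we reduce the pool to $d^2\,\mathrm{polylog}(d)$.

(iii) For whitened classes with a bounded Poincaré constant, we allow any fixed positive hard margin and reach any fixed error. The running-time exponent then depends on these parameters.

## 2 Related work

### 2.1 Self-taught and semi-supervised learning

Frei et al. [2] show that self-training improves a classifier of small constant error on two rotationally symmetric classes. They obtain that classifier from $O(d)$ labels. Wei et al. [3] treat general classes with an expansion property, but their guarantees concern minimizers of a nonconvex objective. Azar and Nadler [4] prove computational benefits of unlabeled data for sparse spherical Gaussians.

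### 2.2 Clustering with an unknown metric

Log-concave and Poincaré mixtures can be clustered efficiently when their means are far apart compared with the *largest* within-class spread [5], [6]. Whitening does not create this situation, because it puts all the means within bounded distance.

Affine-invariant guarantees have needed more structure. Brubaker and Vempala [7] handle Gaussian classes with a separating Fisher subspace. Buhai and Steurer [8] handle Gaussians with a common covariance. For two such balanced Gaussians, Davis, Díaz and Wang [9] give an efficient method with $\tilde O(d^2)$ samples and conjecture that the exponent is optimal. Their extension to strongly log-concave classes uses a $k$-means program for which no efficient solver is given.

Sum-of-squares methods [10] require certificates of anti-concentration. Such certificates are available in quasi-polynomial time for a family that includes anti-concentrated product laws and $\ell_p$ balls [11]. These methods also allow outliers and other kinds of separation, which we do not. Cao and Vempala [12] learn a halfspace with a margin, without labels, in an affine image of a product of symmetric one-dimensional log-concave laws.

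To our knowledge, no polynomial-time guarantee under polylogarithmic separation along an unknown direction was known even for two general log-concave classes.

### 2.3 Spectral embeddings

Minimizing gradient energy is the principle of Laplacian eigenmaps [13]. Slow feature analysis [14] solves a related eigenproblem over polynomial features. Cabannes et al. [15], [16] develop kernel and Galerkin versions, including for semi-supervised learning. Deleting the diagonal of an unbalanced Gram matrix is also a known device [17]. We use both ideas. What is new is the affine-invariant recovery guarantee, and the pairing of degrees $k-1$ and $k+1$ that gives sample exponent $k$.

### 2.4 Computational lower bounds

Hard Gaussian mixtures built from quadrature rules are due to Diakonikolas, Kane and Stewart [18]. Low-degree calculations for hidden-direction models appear in [19], [20]. Proposition 3 is this standard calculation with labels included.

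## 3 Methodology

### 3.1 Problem formulation

Class $a\in[c]$ has law $\mu_a$ on $\mathbb R^d$ and proportion $\pi_a\ge p>0$. The constants $c$ and $p$ are fixed, and $d\to\infty$. The support set contains one labeled draw from each $\mu_a$. The pool contains $n$ unlabeled draws from $\sum_a\pi_a\mu_a$. All draws are independent.

We write $\mathbb E_a$, $\mathrm{Var}_a$ and $\mathrm{sd}_a$ for the mean, variance and standard deviation under $\mu_a$. The space of polynomials on $\mathbb R^d$ of degree at most $j$ is $\mathcal P_j$.

### 3.2 Flat polynomial inference (FPI)

The method has an integer parameter $k\ge2$ and a large constant $K_0=K_0(k)$. Put
$$L=(\log d)^{K_0},\qquad N=\lceil d^kL\rceil .$$
Its basic step divides the classes of a mixture into two groups, using three batches of $N$ unlabeled instances.

**First batch.** Let $\hat{\mathbb E}$ denote the average over this batch. Change coordinates so that its empirical covariance is the identity. Define the quadratic form
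$$\mathcal A(f)=\hat{\mathbb E}|\nabla f|^2+N^{-1}\hat{\mathbb E}f^2,\qquad f\in\mathcal P_{k+1}.\tag{1}$$
Let the coordinates of $\phi(x)$ be an $\mathcal A$-orthonormal basis of $\mathcal P_{k+1}$. Let those of $\psi(x)$ be a basis of $\mathcal P_{k-1}$ with $\hat{\mathbb E}\psi\psi^\top=I$.

**Second batch.** From its points $x_1,\dots,x_N$, form
$$S=\frac1{N^2}\sum_{i\ne j}\langle\phi(x_i),\phi(x_j)\rangle\,\psi(x_i)\psi(x_j)^\top .\tag{2}$$
Let $\Pi$ project onto the eigenvectors of the $c$ largest eigenvalues of $S$. The *candidates* are the polynomials $g=\langle w,\psi\rangle$, where $w$ runs over a $1/L$-net, of size $O(L^c)$, of the unit sphere of $\operatorname{range}\Pi$.

**Third batch.** Evaluate each candidate $g$ on this batch. Let $\omega(g)$ be the largest value minus the smallest. Let $r(g)$ be the least radius such that $k$ closed intervals of that radius cover all the values. Among candidates with $\omega(g)>0$, select one that minimizes $r(g)/\omega(g)$. Let $\tau$ be the midpoint of the widest gap between its consecutive values. The output is the test "$g(x)>\tau$".

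### 3.3 One-shot learning with FPI

> **Algorithm 1.**
>
> **Input:** the support set, the pool, and $k$.
>
> **Initialization:** a decision tree with one leaf.
>
> **Repeat** $c-1$ times:
> 1. Choose a leaf reached by at least two support instances.
> 2. Take $\lceil N\log d\rceil$ unused pool instances and keep the first $3N$ that reach this leaf.
> 3. Split the leaf by the test of Section 3.2.
>
> **Output:** the tree, with each leaf named after its support instance.

If a step cannot be carried out, the output is arbitrary. The algorithm takes $d^{O(k)}$ arithmetic operations, with standard linear algebra counted as polynomial. To label the pool itself, run it on each half of the pool and apply the resulting tree to the other half.

## 4 Identifiability of the classes

### 4.1 Exact recovery

We use two assumptions.

**(C1: Log-concavity)** Every $\mu_a$ has a log-concave density.

**(C2: $(k,\Delta)$-separation)** For every $\mathcal C\subseteq[c]$ with $|\mathcal C|\ge2$, there are an affine function $s$ and levels $t_a\in[0,1]$, $a\in\mathcal C$, such that
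$$\mathbb E_a(s-t_a)^2\le\Delta^{-2}\qquad\text{for all }a\in\mathcal C.$$
The levels take at most $k$ distinct values, among them $0$ and $1$.

Both assumptions are invariant under invertible affine maps. For $c=2$, C2 says only that along some direction the means differ by at least $\Delta$ times the larger standard deviation.

**Theorem 1 (One shot is enough).** *For every $k\ge2$ there is $K=K(k)$ with the following property. Fix $c$ and $p$, and assume C1 and C2 with*
$$\Delta\ge(\log d)^K,\qquad n\ge d^k(\log d)^K .$$
*Then, with probability $1-o(1)$ uniformly over such classes:*

1. *Algorithm 1 returns a classifier whose error on every class is at most $e^{-(\log d)^2}$.*
2. *If $n$ is polynomially bounded in $d$, every instance of the pool is labeled correctly.*

**Proposition 2.** *Each of the following implies C2.*

* *(a) Linear model. There are affine $\ell_1,\dots,\ell_c$ with $\mathbb E_a(\ell_b-\mathbf 1\{a=b\})^2\le\sigma^2$ for all $a,b$. This gives $(2,1/\sigma)$-separation.*
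* *(b) Linear classifier with a margin. There are affine scores $\ell_1,\dots,\ell_c$ with $\mathbb E_a(\ell_a-\ell_b)>\Delta\,\mathrm{sd}_a(\ell_a-\ell_b)$ for all $a\neq b$. This gives $(c,\Delta/2)$-separation.*

*Proof.* For (a), take $s=\ell_b$ for any $b\in\mathcal C$.

For (b), choose distinct $a,b\in\mathcal C$ maximizing $H=\mathbb E_a(\ell_a-\ell_b)$, and put $h=\ell_a-\ell_b$. On a class $e\in\mathcal C$, write $h=(\ell_e-\ell_b)-(\ell_e-\ell_a)$. This shows $\mathrm{sd}_e(h)\le2H/\Delta$. The class means of $h$ span an interval of length at least $H$, since $\mathbb E_ah=H$ and $\mathbb E_bh<0$. Map this interval affinely onto $[0,1]$. ∎

*Remark.* Case (a) is the population form of the regression model of [1], with an intercept and a small residual. Under the hypotheses of Theorem 1, the wrong pseudo-labels of any initial classifier can therefore be identified exactly, however many there are. The theorem concerns Algorithm 1 and not the ICI procedure, and its pools are much larger than benchmark episodes.

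### 4.2 The size of the pool

Let $\xi_a,\pi_a$, $a\in[k]$, be the nodes and weights of the $k$-point Gauss quadrature rule for $N(0,1)$. For a uniformly random unit vector $u$ and $0<\rho<1$, set
$$\mu_a=N(\rho\xi_au,\ I-\rho^2uu^\top).\tag{3}$$
These $c=k$ classes satisfy C1. They satisfy the hypothesis of Proposition 2(b) for any given $\Delta$ once $\rho$ is close enough to $1$. For $k=2$ they also satisfy that of 2(a).

**Proposition 3.** *Let $\mathbb P_1$ be the law of $m\ge1$ instances with prescribed labels and $n$ unlabeled instances from (3). Under $\mathbb P_0$, let all instances be independent $N(0,I)$. If $m^2D=o(d)$ and $nD^k=o(d^k)$, then uniformly over polynomials $f$ of degree at most $D$ in the data,*
$$|\mathbb E_{\mathbb P_1}f-\mathbb E_{\mathbb P_0}f|\le o(1)\,\mathrm{sd}_{\mathbb P_0}(f).$$

An accurate learner would distinguish the two laws by predicting held-out labels. So in the low-degree framework the exponent $k$ cannot be lowered, and Gaussians are already the hardest log-concave classes.

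This is evidence about polynomial-time algorithms, not a lower bound against all of them. For example, lattice methods bypass such bounds when the classes are exponentially thin [21].

### 4.3 Extension to small margins

**Theorem 4.** *Fix $c,p,P,\gamma,\varepsilon>0$. Suppose the following hold in coordinates, unknown to the learner, in which the pool law has mean zero and identity covariance.*

* *Every class satisfies $\mathrm{Var}_af\le P\,\mathbb E_a|\nabla f|^2$ for smooth $f$.*
* *Every two classes are supported on opposite sides of some slab of width $\gamma$.*

*Then, for large $d$, one shot per class and $d^{O(1)}$ unlabeled instances and time suffice for expected error at most $\varepsilon$. The exponent depends on the five fixed parameters.*

Log-concavity is not assumed here. The remaining proofs are in the Appendix.

## 5 Conclusion

For a fixed number of log-concave classes with a polylogarithmic linear margin, unlabeled data reduce the labels needed by an efficient learner to one per class. The pool has the size that the low-degree barrier for Gaussian classes already requires, up to logarithmic factors. Two questions remain open. One is whether outliers in the pool can be tolerated. The other is whether C2 can be weakened to require separation only for pairs of classes.

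## References

[1] Y. Wang, L. Zhang, Y. Yao, and Y. Fu, "How to trust unlabeled data? Instance credibility inference for few-shot learning," arXiv:2007.08461.

[2] S. Frei, D. Zou, Z. Chen, and Q. Gu, "Self-training converts weak learners to strong learners in mixture models," arXiv:2106.13805.

[3] C. Wei, K. Shen, Y. Chen, and T. Ma, "Theoretical analysis of self-training with deep networks on unlabeled data," *ICLR*, 2021.

[4] E. Azar and B. Nadler, "Semi-supervised sparse Gaussian classification: Provable benefits of unlabeled data," arXiv:2409.03335.

[5] R. Kannan, H. Salmasian, and S. Vempala, "The spectral method for general mixture models," *SIAM J. Comput.*, 2008.

[6] P. Kothari, J. Steinhardt, and D. Steurer, "Robust moment estimation and improved clustering via sum of squares," *STOC*, 2018.

[7] S. C. Brubaker and S. Vempala, "Isotropic PCA and affine-invariant clustering," *FOCS*, 2008.

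[8] R.-D. Buhai and D. Steurer, "Beyond parallel pancakes: Quasi-polynomial time guarantees for non-spherical Gaussian mixtures," arXiv:2112.05445.

[9] D. Davis, M. Díaz, and K. Wang, "Clustering a mixture of Gaussians with unknown covariance," arXiv:2110.01602.

[10] A. Bakshi, I. Diakonikolas, S. Hopkins, D. Kane, S. Karmalkar, and P. Kothari, "Outlier-robust clustering of Gaussians and other non-spherical mixtures," *FOCS*, 2020.

[11] A. Bakshi, P. Kothari, G. Rajendran, M. Tulsiani, and A. Vijayaraghavan, "Efficient certificates of anti-concentration beyond Gaussians," *FOCS*, 2024.

[12] X. Cao and S. Vempala, "Contrastive moments: Unsupervised halfspace learning in polynomial time," *NeurIPS*, 2023.

[13] M. Belkin and P. Niyogi, "Laplacian eigenmaps for dimensionality reduction and data representation," *Neural Computation*, 2003.

[14] L. Wiskott and T. Sejnowski, "Slow feature analysis: Unsupervised learning of invariances," *Neural Computation*, 2002.

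[15] V. Cabannes, L. Pillaud-Vivien, F. Bach, and A. Rudi, "Overcoming the curse of dimensionality with Laplacian regularization in semi-supervised learning," *NeurIPS*, 2021.

[16] V. Cabannes and F. Bach, "The Galerkin method beats graph-based approaches for spectral algorithms," *AISTATS*, 2024.

[17] A. Montanari and N. Sun, "Spectral algorithms for tensor completion," *Comm. Pure Appl. Math.*, 2018.

[18] I. Diakonikolas, D. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," *FOCS*, 2017.

[19] C. Mao and A. Wein, "Optimal spectral recovery of a planted vector in a subspace," arXiv:2105.15081.

[20] R. Dudeja and D. Hsu, "Statistical-computational trade-offs in tensor PCA and related problems via communication complexity," arXiv:2204.07526.

[21] I. Diakonikolas and D. Kane, "Non-Gaussian component analysis via lattice basis reduction," arXiv:2112.09104.

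[22] B. Klartag, "Logarithmic bounds for isoperimetry and slices of convex sets," *Ars Inveniendi Analytica*, 2023.

[23] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, 2001.

[24] J. Tropp, "The expected norm of a sum of independent random matrices: An elementary approach," *High Dimensional Probability VII*, 2016.

[25] M. Ledoux, *The Concentration of Measure Phenomenon*. AMS, 2001.

[26] D. Lubinsky, "A survey of weighted polynomial approximation with exponential weights," *Surveys in Approximation Theory*, 2007.

## Appendix A: Proof of Theorem 1

### A.1 Conventions and quoted results

Fix $\mathcal C\subseteq[c]$ with $|\mathcal C|\ge2$. Let $(x,y)$ be a pool instance and its label, conditioned on $y\in\mathcal C$. Each class in $\mathcal C$ still has probability at least $p$. Until Section A.5, the three batches are independent samples of $x$.

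For a random variable, $\|\cdot\|_q$ is its $L^q$ norm. For a matrix, $\|\cdot\|$ is the operator norm. We write $\bar f=\mathbb E[f(x)\mid y]$.

Constants $C$ depend only on $k,c,p$. The notation $A\lesssim B$ means $A\le C(\log d)^{J}B$ for large $d$, where $J$ depends only on $k$ and **not** on $K_0$. "With high probability" means with probability $1-o(1)$. By Markov's inequality, a nonnegative variable with mean $\lesssim B$ is $\lesssim B$ with high probability. We take $K=K_0+2$, so C2 holds with $\Delta=L$.

We use four published results. In the first three, $\mu$ has a log-concave density on $\mathbb R^d$, and norms are taken under $\mu$.

**(F1)** [22] For smooth $f$, $\ \mathrm{Var}_\mu f\le C\log d\;\|\mathrm{Cov}\,\mu\|\;\mathbb E_\mu|\nabla f|^2$.

**(F2)** [23] For $f\in\mathcal P_j$ and $q\ge2$, $\ \|f\|_q\le C_jq^j\|f\|_2$.

**(F3)** [23] For nonzero $f\in\mathcal P_j$ and $t>0$, $\ \mu(|f|\le t\|f\|_2)\le C_jt^{1/j}$.

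**(F4)** [24] Let $W=\sum_iW_i$ be a sum of independent centered $m_1\times m_2$ matrices, and let $v=\max(\|\mathbb EWW^\top\|,\|\mathbb EW^\top W\|)$. Then
$$\mathbb E\|W\|\le C\log(m_1+m_2)\Big(\sqrt v+\big(\mathbb E\max_i\|W_i\|^2\big)^{1/2}\Big).$$

Fact (F2) extends to the mixture at the cost of a factor $p^{-1/2}$. It extends to the Euclidean norm of a vector of polynomials by Minkowski's inequality. In all these cases, Markov's inequality gives, for degree $j\le k+1$,
$$\mathbb P\big(|f|>Cq^j\|f\|_2\big)\le e^{-q}.\tag{4}$$

Put $M_\pm=\dim\mathcal P_{k\pm1}=O(d^{k\pm1})$. The choice of $N$ gives
$$M_+/N=o(d),\qquad M_-/N=o(1/d),\qquad \sqrt{M_+M_-}/N=o(1).\tag{5}$$

**Lemma 5.** *Let $U(x)\in\mathbb R^{m_1}$ and $V(x)\in\mathbb R^{m_2}$ be polynomial maps of degree at most $k+1$. Suppose $m_1,m_2\le M_+$, $\mathbb EUU^\top\preceq I$ and $\mathbb EVV^\top\preceq I$. Then $\|\mathbb EUV^\top\|\le1$, and for at most $N$ independent instances $x_i$,*
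$$\mathbb E\Big\|\frac1N\sum_i\big(U(x_i)V(x_i)^\top-\mathbb EUV^\top\big)\Big\|\lesssim\sqrt{\frac{m_1+m_2}N}+\frac{\sqrt{m_1m_2}}N .$$

*Proof.* The first claim is Cauchy–Schwarz. For a unit vector $w$, (F2) gives
$$\mathbb E|V|^2\langle w,U\rangle^2\le\big\||V|\big\|_4^2\,\|\langle w,U\rangle\|_4^2\le Cm_2 .$$
The symmetric bound holds with $U$ and $V$ exchanged. Hence $v\le C(m_1+m_2)/N$ in (F4). Using (F2) with $q$ of order $\log N$ gives $\mathbb E\max_i|U(x_i)|^2|V(x_i)|^2\lesssim m_1m_2$. Now apply (F4). ∎

### A.2 The first batch

The batch is too small to estimate $\|f\|_2$ uniformly over $\mathcal P_{k+1}$. It is large enough for the gradient energy, because partial derivatives have degree at most $k$.

**Lemma 6.** *If $K_0$ is large enough, then with high probability:*

* *(a) For $j\le k$ and all $h\in\mathcal P_j$, $\ \big|\hat{\mathbb E}h^2-\|h\|_2^2\big|\lesssim\sqrt{d^j/N}\,\|h\|_2^2$. In particular, $\hat{\mathbb E}h^2$ and $\|h\|_2^2$ are within a factor $2$ of each other on $\mathcal P_k$.*
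* *(b) For all $f\in\mathcal P_{k+1}$,*
$$\|f-\bar f\|_2^2\lesssim\mathcal A(f),\qquad \|f\|_2^2\lesssim N\mathcal A(f).\tag{6}$$

*Proof.* For (a), apply Lemma 5 with $U=V$ an $L^2$-orthonormal basis of $\mathcal P_j$. The conclusion does not depend on coordinates.

Applied to affine functions, (a) shows that $\mathrm{Cov}(x)\preceq2I$ after whitening. Hence $\mathrm{Cov}\,\mu_a\preceq(2/p)I$ for $a\in\mathcal C$. Apply (F1) in each class, and then (a) to each partial derivative of $f$:
$$\|f-\bar f\|_2^2\lesssim\mathbb E|\nabla f|^2\le2\,\hat{\mathbb E}|\nabla f|^2\le2\mathcal A(f).$$

With high probability each class $a\in\mathcal C$ has $N_a\ge pN/2$ points in the batch. Condition on the labels, and let $\hat{\mathbb E}_a$ be the average over these points. Expanding in an orthonormal basis of the $\mu_a$-centered polynomials gives
$$\mathbb E\sup_{f}\frac{(\hat{\mathbb E}_af-\mathbb E_af)^2}{\mathrm{Var}_af}\le\frac{M_+}{N_a}=o(d),$$
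where the supremum is over nonconstant $f\in\mathcal P_{k+1}$. So with high probability, for all $f$ and $a$,
$$(\mathbb E_af)^2\le\frac4p\,\hat{\mathbb E}f^2+2d\,\mathrm{Var}_af\lesssim N\mathcal A(f).$$
Since $\|f\|_2^2=\|\bar f\|_2^2+\|f-\bar f\|_2^2$, this proves (6). ∎

On this event $\phi$ and $\psi$ are well defined, and $\frac12I\preceq\mathbb E\psi\psi^\top\preceq2I$.

### A.3 The second batch

Condition on a first batch satisfying Lemma 6. A subscript $i$ denotes evaluation at the $i$th point of the second batch. Put $G=N^{-1}\sum_i\psi_i\psi_i^\top$. Lemma 6(a) with $j=k-1$, applied to both batches, gives with high probability
$$\|G-I\|\lesssim d^{-1/2}.\tag{7}$$

Let $R$ be the orthogonal projection onto $\operatorname{span}\{\mathbb E_a\phi:a\in\mathcal C\}$, which has dimension at most $c$. Put
$$\zeta=(I-R)\phi,\qquad Z=\frac1N\sum_i\psi_i(R\phi_i)^\top .$$
For every vector $\theta$, the polynomial $\langle\theta,\zeta\rangle$ has mean zero on each class, and its $\mathcal A$-value is at most $|\theta|^2$. Therefore (6) gives
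$$\|\mathbb E\zeta\zeta^\top\|\lesssim1,\qquad \mathbb E|R\phi|^2\le c\,\|\mathbb E\phi\phi^\top\|\lesssim N.\tag{8}$$

**Lemma 7.** *With high probability, $\|S-ZZ^\top\|\lesssim1$ and $\|(I-\Pi)Z\|\lesssim1$.*

*Proof.* Since $\langle\phi_i,\phi_j\rangle=\langle R\phi_i,R\phi_j\rangle+\langle\zeta_i,\zeta_j\rangle$, we have
$$S-ZZ^\top=-\frac1{N^2}\sum_i|R\phi_i|^2\psi_i\psi_i^\top+\Xi,\qquad \Xi=\frac1{N^2}\sum_{i\ne j}\langle\zeta_i,\zeta_j\rangle\psi_i\psi_j^\top .$$
By (4) and (8), $\max_i|R\phi_i|^2\lesssim N$ with high probability. By (7), the first term then has norm $\lesssim1$.

For $A\subseteq[N]$, put $Y_A=N^{-1}\sum_{i\in A}\psi_i\zeta_i^\top$. The matrix $\Xi$ is the average of $4Y_AY_{A^c}^\top$ over all subsets $A$. It thus suffices to show that $\mathbb E\|Y_AY_B^\top\|\lesssim1$ for fixed disjoint sets $A$ and $B$.

Let $\Gamma=\mathbb E\psi\zeta^\top$. Lemma 5, (5) and (8) give
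$$\|\Gamma\|\lesssim1,\qquad \mathbb E\|Y_B\|\lesssim\sqrt d .$$

Condition on the points indexed by $B$. Then
$$Y_AY_B^\top=\frac1N\sum_{i\in A}\psi_i(Y_B\zeta_i)^\top .$$
Both factors now have the smaller dimension $M_-$. The second-moment matrix of $Y_B\zeta$ has norm $\lesssim\|Y_B\|^2$. By Lemma 5 and (5), the expected distance of this sum from its conditional mean is $\lesssim d^{-1/2}\|Y_B\|$. Averaged over the points indexed by $B$, this is $\lesssim1$.

The conditional mean is
$$\frac{|A|}N\,\Gamma Y_B^\top=\frac{|A|}{N}\cdot\frac1N\sum_{j\in B}(\Gamma\zeta_j)\psi_j^\top .$$
Again both factors have dimension $M_-$, and their second-moment matrices have norm $\lesssim1$. Lemma 5 bounds its expected norm by $\lesssim1$. This proves the first claim.

Write $\kappa=\|S-ZZ^\top\|$. Since $Z$ has rank at most $c$, Weyl's inequality shows that the $(c+1)$st largest eigenvalue of $S$ is at most $\kappa$. Hence $(I-\Pi)ZZ^\top(I-\Pi)\preceq2\kappa I$. ∎

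**Proposition 8.** *If $K_0$ is large enough, then with high probability there are a candidate $g^\circ$ and a function $h:\mathcal C\to\mathbb R$, taking at most $k$ values, such that*
$$\|g^\circ(x)-h(y)\|_2\lesssim1/L,\qquad \max h-\min h\ge1/C .$$

*Proof.* Take $s$ and $t_a$ from C2. Let $Q$ be the monic polynomial whose simple roots are the distinct levels. Put $F(t)=\int_0^tQ$, and let $F_0$ be the remainder of $F$ on division by $Q$. Then
$$\deg Q\le k,\qquad \deg F\le k+1,\qquad \deg F_0\le k-1,\qquad F_0(t_a)=F(t_a).$$
All three polynomials have coefficients bounded in terms of $k$. Expand each around $t_a$, and apply (F2) to $s-t_a$ on class $a$. This gives
$$\|Q(s)\|_2+\|F(s)-F(t_y)\|_2+\|F_0(s)-F(t_y)\|_2\le C/L.\tag{9}$$

Some two consecutive levels are at distance at least $1/k$. Between them $Q$ has constant sign, and $|Q|\ge(4k)^{-k}$ on the middle half of the interval. Therefore
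$$\max_aF(t_a)-\min_aF(t_a)\ge(2k)^{-1}(4k)^{-k}.\tag{10}$$

We next show that $f^*=F(s)$ is flat. Its gradient is $Q(s)\nabla s$. In the whitened coordinates, $|\nabla s|^2$ is the first-batch variance of $s$, which is at most $C$ by Lemma 6(a). Also $\hat{\mathbb E}(f^*)^2\lesssim1$ with high probability, because $f^*$ is a fixed function of the original features. So Lemma 6(a) and (9) give
$$\mathcal A(f^*)\lesssim L^{-2}+N^{-1}\lesssim L^{-2}.$$
Thus $f^*=\langle\theta,\phi\rangle$ with $|\theta|\lesssim1/L$.

Write $F_0(s)=\langle\beta,\psi\rangle$, so that $|\beta|\le C$. Define
$$e=\langle\theta,R\phi\rangle-\langle\beta,\psi\rangle=F(s)-F_0(s)-\langle\theta,\zeta\rangle .$$
By (8) and (9), $\|e\|_2\lesssim1/L$. The polynomial $e$ does not depend on the second batch, so $N^{-1}\sum_ie_i^2\lesssim L^{-2}$ with high probability. Now
$$Z\theta=G\beta+\frac1N\sum_i\psi_ie_i ,$$
and the last vector has length at most $\|G\|^{1/2}(N^{-1}\sum_ie_i^2)^{1/2}$. With (7), this gives $|Z\theta-\beta|\lesssim1/L$. Lemma 7 then yields
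$$|(I-\Pi)\beta|\le\|(I-\Pi)Z\|\,|\theta|+|Z\theta-\beta|\lesssim1/L .$$

Together with (9), this shows
$$\|\langle\Pi\beta,\psi\rangle-F(t_y)\|_2\lesssim1/L .$$
For large $K_0$ the error is $o(1)$. By (10), $|\Pi\beta|$ then lies between two positive constants. Take the net point nearest to $\Pi\beta/|\Pi\beta|$, and set $h(a)=F(t_a)/|\Pi\beta|$. ∎

### A.4 The third batch

**Proposition 9.** *If $K_0$ is large enough, then with high probability the test of Section 3.2 divides $\mathcal C$ into two nonempty groups. An instance of any class in $\mathcal C$ falls on the side of its group with probability at least $1-e^{-2(\log d)^2}$.*

*Proof.* Condition on the first two batches. By (4) with $q=2(\log d)^2$, there is $T=C(\log d)^{2k-2}$ such that, for all $g\in\mathcal P_{k-1}$,
$$\mu_a\big(|g-\mathbb E_ag|>T\,\mathrm{sd}_a(g)\big)\le e^{-2(\log d)^2}.\tag{11}$$

With high probability each class in $\mathcal C$ has at least $pN/2$ points in the third batch. There are only $O(L^c)$ candidates. So with high probability the following also hold for every candidate $g$ and every $a\in\mathcal C$.

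* (i) Every batch point of class $a$ satisfies $|g-\mathbb E_ag|\le T\,\mathrm{sd}_a(g)$. This follows from (11).
* (ii) On class $a$, the empirical and true probabilities that $g$ lies in an interval differ by at most $1/(2k)$, for all intervals. This follows from the Dvoretzky–Kiefer–Wolfowitz inequality.

By (i) and Proposition 8, every batch point satisfies $|g^\circ(x)-h(y)|\lesssim1/L$. Hence $r(g^\circ)/\omega(g^\circ)\lesssim1/L$. Let $g$ be the selected candidate, with $r=r(g)$ and $\omega=\omega(g)$. For large $K_0$,
$$r\le(\log d)^{-2k}\,\omega .\tag{12}$$

Between the smallest and largest values of $g$, the $k$ covering intervals leave at most $k-1$ gaps. These have total length at least $\omega-2kr$. So the widest gap has length at least $\omega/k$, and $\tau$ is at distance at least $\omega/(2k)$ from every batch value.

Fix a class $a\in\mathcal C$. Some covering interval, with center $z$, contains at least a fraction $1/k$ of the batch values of this class. By (ii),
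$$\mu_a(|g-z|\le r)\ge1/(2k).$$
Fact (F3) gives $\mathbb E_a(g-z)^2\le Cr^2$. Since $z$ is within $r$ of a batch value, we obtain
$$\mathrm{sd}_a(g)\le Cr,\qquad |\mathbb E_ag-\tau|\ge\frac\omega{2k}-Cr .$$
By (12), $|\mathbb E_ag-\tau|>T\,\mathrm{sd}_a(g)$ for large $d$.

Assign class $a$ to the side of $\tau$ that contains $\mathbb E_ag$. The error bound is then (11). By (i), every batch point lies on the side of its class. There are batch points on both sides of $\tau$, so both groups are nonempty. ∎

### A.5 Completing the proof

*Proof of Theorem 1.* Consider an ideal version of Algorithm 1 in which every leaf carries a set of classes, starting from $[c]$. To split a leaf carrying $\mathcal C$, it keeps the first $3N$ fresh instances whose true labels lie in $\mathcal C$. It then divides $\mathcal C$ according to the side of $\tau$ that contains each class mean of $g$.

With high probability, $\lceil N\log d\rceil$ fresh instances contain $3N$ with labels in $\mathcal C$. These are independent draws from the mixture conditioned on $\mathcal C$. Apply Proposition 9 conditionally at each split. With high probability, after $c-1$ splits each leaf carries one class. An independent instance then deviates from the path of its class with probability at most $ce^{-2(\log d)^2}$.

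The ideal tree is independent of the support set, and every fresh portion of the pool is independent of the earlier tests. Only polynomially many instances are routed. By a union bound, with high probability none of them deviates from the path of its class. On this event Algorithm 1 coincides with the ideal version and names all leaves correctly. Since $ce^{-2(\log d)^2}\le e^{-(\log d)^2}$ for large $d$, part 1 follows.

With $K=K_0+2$, each half of the pool contains the $(c-1)\lceil N\log d\rceil$ instances needed for one run. The other half is independent of the resulting classifier. A union bound over its points proves part 2. ∎

## Appendix B: Proof of Proposition 3

Let $h_j$ be the orthonormal Hermite polynomials. For instance $i$, put $b_{ij}=\mathbb E_{\mathbb P_1}h_j(\langle u,x_i\rangle)$. This equals $\rho^jh_j(\xi_a)$ if the instance has label $a$, and $\rho^j\sum_a\pi_ah_j(\xi_a)$ if it is unlabeled.

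Cramér's inequality $|h_j(t)|\le Ce^{t^2/4}$ bounds all these numbers by a constant. For unlabeled instances they vanish when $1\le j<2k$, because the quadrature rule is exact up to degree $2k-1$.

Put
$$\Phi(t)=\prod_i\sum_{j\ge0}b_{ij}^2t^j=\sum_{j\ge0}\Phi_jt^j .$$
Expand the likelihood ratio $d\mathbb P_1/d\mathbb P_0$ in Hermite polynomials. Its projection onto degree at most $D$ has squared norm $\sum_{j\le D}\Phi_j\,\mathbb E\langle u,u'\rangle^j$, where $u'$ is an independent copy of $u$. We have $\Phi_j\ge0$ and $0\le\mathbb E\langle u,u'\rangle^j\le(j/d)^{j/2}$. The squared norm is therefore at most
$$\Phi\big(\sqrt{D/d}\big)\le\exp\Big(Cm\sqrt{D/d}+Cn(D/d)^k\Big)=1+o(1).$$
The constant term contributes $1$. Applying Cauchy–Schwarz to the remaining terms proves the claim. ∎

## Appendix C: Proof of Theorem 4

Let $\delta>0$ be small. Here constants $C$ depend on $c,p,P,\gamma$, but not on $\delta$ or $d$.

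**Flat polynomials exist.** For $a\ne b$, choose an affine function $s_{ab}$ with unit gradient such that $s_{ab}\ge\gamma$ on class $a$ and $s_{ab}\le0$ on class $b$. The class means have norm at most $p^{-1/2}$, so $|s_{ab}(0)|\le p^{-1/2}$.

A Poincaré inequality implies exponential concentration of Lipschitz functions [25]. Hence $\mathbb Ee^{\alpha|s_{ab}|}\le C$ for some $\alpha=\alpha(P)>0$. The same bound holds for each coordinate of $x$.

Fix a smooth function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\gamma,\infty)$. Almost surely, $\prod_{b\ne a}\chi(s_{ab})$ equals $\mathbf 1\{y=a\}$ and has zero gradient. Indeed, on class $a$ every factor equals $1$ and has zero gradient, while on class $b\neq a$ the factor $\chi(s_{ab})$ vanishes together with its gradient.

Bernstein's weighted approximation theorem [26] states that, for every $\eta>0$, polynomials approximate any continuous compactly supported function in the norm $\sup_t|h(t)|e^{-\eta|t|}$. Apply it to $\chi'$ and integrate. This gives a polynomial $\tilde\chi$ with
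$$|\tilde\chi(t)-\chi(t)|+|\tilde\chi'(t)-\chi'(t)|\le\delta e^{\alpha|t|/(2c)} .$$
By Hölder's inequality, $f_a=\prod_{b\ne a}\tilde\chi(s_{ab})$ satisfies
$$\|f_a-\mathbf 1\{y=a\}\|_2^2+\mathbb E|\nabla f_a|^2\le C\delta^2 .\tag{13}$$
Its degree is at most some $D$ that does not depend on $d$.

**The learner.** Center and whiten using a batch of polynomial size. With high probability this changes distances by at most a factor $2$ and leaves the mean bounded. So (13) and the Poincaré inequalities persist, with other constants.

Let $|f|_*$ be the Euclidean norm of the monomial coefficients of $f$. Since $|f_a|_*\le d^{O(D)}$, we can choose a constant $A$ with $d^{-A}|f_a|_*^2\to0$. Monomials of degree at most $D$ have fourth moments bounded independently of $d$. By Chebyshev's inequality, a second batch of polynomial size satisfies, with high probability and for all $f\in\mathcal P_D$,
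$$\big|\hat{\mathbb E}f^2-\mathbb Ef^2\big|+\big|\hat{\mathbb E}|\nabla f|^2-\mathbb E|\nabla f|^2\big|\le d^{-A}|f|_*^2 .\tag{14}$$

Let $\Psi=(\Psi_1,\dots,\Psi_c)$ be the $c$ lowest generalized eigenfunctions of $\hat{\mathbb E}|\nabla f|^2+d^{-A}|f|_*^2$ relative to $\hat{\mathbb E}f^2$, normalized by $\hat{\mathbb E}\Psi\Psi^\top=I$. The learner gives $x$ the label of the support instance that is nearest in the embedding $\Psi$.

**Its error.** Apply the min–max principle to the span of $f_1,\dots,f_c$. By (13) and (14), the $c$ lowest eigenvalues are at most $C\delta^2$. Using (14) again,
$$\mathbb E|\nabla\Psi_j|^2\le C\delta^2,\qquad \|\mathbb E\Psi\Psi^\top-I\|\le C\delta^2 .$$
Put $v_a=\mathbb E_a\Psi$. The Poincaré inequalities give $\mathbb E_a|\Psi-v_a|^2\le C\delta^2$ for every $a$.

For small $\delta$, it follows that $\sum_a\pi_av_av_a^\top\succeq\frac12I$. The square matrix with columns $\sqrt{\pi_a}\,v_a$ therefore has least singular value at least $1/\sqrt2$. In particular, $|v_a-v_b|\ge1$ for $a\ne b$.

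The prediction is correct whenever the embedded test instance and all $c$ embedded support instances are within $1/5$ of their own $v_a$. By Chebyshev's inequality, the expected error is at most $C\delta^2+o(1)$. Choosing $\delta$ with $C\delta^2\le\varepsilon/2$ completes the proof. ∎
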